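\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{enumitem}
\usepackage[breakable]{tcolorbox}
\setcopyright{none}
\newtcolorbox{ExampleFrame}{breakable,colback=black!6,colframe=black!22,
  boxrule=0.35pt,arc=0pt,outer arc=0pt,boxsep=0pt,left=0.7em,right=0.7em}
\newenvironment{fornoor}
  {\par\begingroup\small\begin{ExampleFrame}\noindent\textit{For Noor:} }
  {\end{ExampleFrame}\endgroup\par}

\begin{document}

\title{One maximal set: A short proof of the coarsest query-preserving
quotient theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rule system may reach an unjustified conclusion once two of its claims are
stored as one. For finite systems, Alglave and Cousot identified the coarsest
permitted merge that leaves designated queries unchanged on every set of
facts. Their proof simulates the merged rules by an iteration and uses three
inductions.

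We prove the same theorem with no iteration and no induction. If the facts do
not derive a query, extend them to a maximal set that does not derive it, as
in Lindenbaum's lemma. Used as a context, this set distinguishes each of its
members from each non-member. It therefore survives the merge and shows that
the query is still underivable. The same sets give a short verification of the
accompanying coNP-completeness theorem, through a known chain construction.
With Zorn's lemma, the proof also covers infinite systems whose rules have
finitely many premises. A counterexample shows that this restriction cannot
be dropped.
\end{abstract}

\maketitle

\section{Introduction}

An assistant handling Noor's expenses marks an item payable when it has a
receipt and her manager's signature. To save space, it records paper receipts
and electronic receipts under one label. No payment decision changes. If it
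also files price quotations under that label, a signed quotation becomes
payable. The mistake can be found without running the merged rules: in the
presence of a signature, a receipt and a quotation already give different
answers.

In their semantics of justified reliance, Alglave and Cousot prove that, for
finite rule systems, this test finds every such
mistake~\cite[Theorem~4.10]{AlglaveCousot2026}. Claims that no context of
facts distinguishes can all be merged at once. The difficulty is that the test
exchanges a single input claim, whereas the merged rules may exchange many
claims, at any depth of a derivation. We give a proof that never examines
those derivations.

\subsection{The proof in brief}\label{sec:brief}

Write \(C(B)\) for the claims derivable from facts \(B\), and suppose that a
query \(q\) is not in \(C(B)\). Choose a maximal \(M\supseteq B\) with
\(q\notin C(M)\). Maximality makes \(M\) closed under the rules and gives
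\[
 x\in M\quad\Longleftrightarrow\quad q\notin C(M\cup\{x\}).
\]
The right-hand side is the test above, with \(M\) itself as the context.
Indistinguishable claims are thus both inside \(M\) or both outside it. After
merging them, the image of \(M\) still contains the facts, is still closed,
and still omits the query. Hence the merged rules do not derive the query.

\paragraph{Contributions.}
The main contribution is this argument. We also draw two consequences from it.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \emph{Proving the quotient theorem.} We obtain the full theorem of
  Alglave and Cousot, with its permitted partition and negation constraint,
  from the definitions (Theorem~\ref{th:quotient}). One maximal set replaces
  the iteration and the three inductions of their proof.
  Section~\ref{sec:comparison} compares the two arguments.
\item \emph{Deciding a merge.} We reprove their complexity
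  theorem~\cite[Theorem~4.11]{AlglaveCousot2026} with all its restrictions
  (Theorem~\ref{th:complexity}). The reduction adapts the chain of Adaricheva,
  Nourine, and Vilmin~\cite{ANV2024}. It has two rule schemes in place of
  five, and maximality removes the need to analyse contexts that contain
  intermediate conclusions.
\item \emph{Removing finiteness.} The quotient theorem holds for infinite
  systems when each rule has finitely many premises. With infinite premise
  sets, a coarsest exact quotient need not exist (Theorem~\ref{th:infinite}).
\end{itemize}

Maximal extension is a classical device, due to Lindenbaum;
Section~\ref{sec:related} discusses it and its relatives in abstract
interpretation. Appendix~\ref{sec:proofs} contains complete proofs. They use
no result of~\cite{AlglaveCousot2026}. The only outside facts are the
NP-completeness of CNF satisfiability, for Theorem~\ref{th:complexity}, and
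Zorn's lemma, for Theorem~\ref{th:infinite}. The results
of~\cite{AlglaveCousot2026} on stability, safeguards, and observations are
separate from the quotient theorem and are not treated here.

\section{Rule Systems}\label{sec:rules}

Let \(S\) be a set of claims and \(R\) a set of rules \(P\to c\), where
\(P\subseteq S\) and \(c\in S\). The premise set \(P\) may be empty. Except in
Section~\ref{sec:infinite}, \(S\) is finite.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \emph{Closure.} A set \(X\subseteq S\) is \emph{closed} when
  \(P\subseteq X\) implies \(c\in X\) for each rule \(P\to c\). Intersections
  of closed sets are closed, so each \(B\subseteq S\) has a least closed
  superset \(C(B)\). In particular \(C\) is monotone and \(C(C(B))=C(B)\).
  This is the operator \(\textsf{Infer}^{\ast}_R\)
  of~\cite{AlglaveCousot2026}.
\item \emph{Quotient.} For an equivalence \(E\) on \(S\), write \([x]\) for
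  the class of \(x\) and \(\alpha(X)\triangleq\{[x]\mid x\in X\}\). The
  \emph{quotient rules} are \(\alpha(P)\to[c]\), for \(P\to c\) in \(R\).
  Their closure operator on \(S/E\) is \(C^\sharp\). We leave the dependence
  on \(E\) implicit.
\item \emph{Negation.} The set \(S\) carries an involution \(\neg\), which
  plays no special role in inference. An equivalence \(E\) is
  \emph{negation-congruent} when \(xEy\) implies \(\neg x\,E\,\neg y\). We may
  then put \(\neg[x]\triangleq[\neg x]\).
\end{itemize}

\begin{definition}[Barrier]\label{def:barrier}
For \(q\in S\), a \emph{\(q\)-barrier} is a set \(M\subseteq S\) that is
maximal under inclusion subject to \(q\notin C(M)\).
\end{definition}

\begin{lemma}[Maximal extension]\label{lem:barrier}
If \(q\notin C(B)\), then some \(q\)-barrier contains \(B\). Every
\(q\)-barrier \(M\) is closed, omits \(q\), and satisfies
\begin{equation}
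 x\in M\quad\Longleftrightarrow\quad q\notin C(M\cup\{x\})
 \qquad(x\in S).
 \label{eq:membership}
\end{equation}
\end{lemma}
\noindent\emph{Informally.} A barrier grants as many facts as it can without
granting the query. One can find out whether a claim belongs to it by adding
that claim and asking the query.

\begin{fornoor}
Let \(S\) consist of \(r\) (paper receipt), \(e\) (electronic receipt), \(u\)
(quotation), \(s\) (signature), \(p\) (payable), and their five negations. The
rules are \(\{r,s\}\to p\) and \(\{e,s\}\to p\). To avoid payment one must
withhold the signature or both receipts. The \(p\)-barriers are therefore
\(S\setminus\{p,s\}\) and \(S\setminus\{p,r,e\}\). The only
\(\neg p\)-barrier is \(S\setminus\{\neg p\}\).
\end{fornoor}

\section{Query-preserving Quotients}\label{sec:quotients}

\subsection{The coarsest quotient}

The definitions in this subsection are those of Alglave and Cousot. The
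queries form a set \(Q\subseteq S\) with \(\neg Q=Q\). A negation-congruent
equivalence \(E_0\) bounds the allowed merges. We call an equivalence
\emph{permitted} when it is negation-congruent and contained in \(E_0\).

\begin{definition}[Exactness]\label{def:exact}
An equivalence \(E\) is \emph{\(Q\)-exact} if, for all \(B\subseteq S\) and
\(q\in Q\),
\begin{equation}
 q\in C(B)\quad\Longleftrightarrow\quad[q]\in C^\sharp(\alpha(B)).
 \label{eq:exact}
\end{equation}
\end{definition}

Contextual indistinguishability \(\sim_Q\) and the candidate quotient \(E^*\)
refer only to the original rules:
\begin{align}
 x\sim_Q y&\;\triangleq\;
 \forall H\subseteq S,\quad Q\cap C(H\cup\{x\})=Q\cap C(H\cup\{y\}),
 \label{eq:sim}\\
 xE^*y&\;\triangleq\;
 xE_0y\;\wedge\;x\sim_Qy\;\wedge\;\neg x\sim_Q\neg y.
 \label{eq:star}
\end{align}

\begin{theorem}[Coarsest quotient; Alglave and Cousot]\label{th:quotient}
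Let \(S\) be finite. Then \(E^*\) is a permitted equivalence, and a permitted
equivalence \(E\) is \(Q\)-exact if and only if \(E\subseteq E^*\). Thus
\(E^*\) is the unique coarsest permitted \(Q\)-exact equivalence: it is one of
them and contains all the others.
\end{theorem}
\noindent\emph{Informally.} Merges that pass the test one at a time are safe
together, even though the rules are merged along with the facts. Because
\(\neg Q=Q\), the quotient also reports correctly whether a query, its
negation, both, or neither is derivable.

The proof shows in passing that barriers are the only contexts one needs to
try.

\begin{corollary}[Separation by barriers]\label{cor:separation}
We have \(x\sim_Qy\) if and only if every \(q\)-barrier with \(q\in Q\)
contains both of \(x,y\) or neither.
\end{corollary}

\begin{fornoor}
Take \(Q=\{p,\neg p\}\), and let the nonsingleton classes of \(E_0\) be
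\(\{r,e,u\}\) and \(\{\neg r,\neg e,\neg u\}\). None of the three barriers
separates \(r\) from \(e\), or \(\neg r\) from \(\neg e\). The barrier
\(S\setminus\{p,r,e\}\) separates \(u\) from both receipts. Hence the
nonsingleton classes of \(E^*\) are \(\{r,e\}\) and \(\{\neg r,\neg e\}\).
\end{fornoor}

\subsection{What the barrier replaces}\label{sec:comparison}

The substance of Theorem~\ref{th:quotient} is that \(E\subseteq{\sim_Q}\)
implies exactness. Let \(\rho(X)\) be the union of the \(E\)-classes that meet
\(X\). The proof in~\cite{AlglaveCousot2026} builds the sequence
\(D_0=\rho(B)\), \(D_{i+1}=\rho(C(D_i))\), and then makes three inductions.
The first shows that its limit is the least closed union of classes containing
\(B\), and so represents \(C^\sharp(\alpha(B))\). The second adds claims one
by one to show that \(\rho\) leaves query answers unchanged. The third carries
those answers along the sequence.

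To show that \([q]\) is underivable, however, any closed union of classes that
contains \(B\) and omits \(q\) will do. The least candidate has to be built
and then shown to omit \(q\). A barrier omits \(q\) by definition, is closed
by maximality, and is a union of classes by the single instance \(H=M\) of
Equation~(\ref{eq:sim}). The sequence and the three inductions are then
unnecessary. We keep the routine steps of the original proof: passing between
closed sets of classes and their unions, the necessity direction, and the
treatment of negation.

\subsection{The cost of deciding a merge}\label{sec:complexity}

Here \(S\), \(R\), \(\neg\), \(Q\), and \(E_0\) are given as explicit finite
lists. A rule system is \emph{acyclic} when the directed graph joining
premises to their conclusions has no cycle.

\begin{theorem}[Complexity; Alglave and Cousot]\label{th:complexity}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
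\item Suppose that no rule has more than one premise, and let
\(\sigma_Q(x)\triangleq\bigl(Q\cap C(\{x\}),\,Q\cap C(\{\neg x\})\bigr)\).
Then \(xE^*y\) if and only if \(xE_0y\) and \(\sigma_Q(x)=\sigma_Q(y)\).
Hence \(|S|\) closures suffice to compute \(E^*\) in polynomial time.
\item In general, the problem of deciding \(xE^*y\) for a given pair
\(xE_0y\) is coNP-complete. It remains so for acyclic systems with at most two
premises per rule, \(Q=\{q,\neg q\}\), and no nonsingleton \(E_0\)-classes
other than \(\{x,y\}\) and \(\{\neg x,\neg y\}\).
\end{enumerate}
\end{theorem}
\noindent\emph{Informally.} Unary rules never combine facts, so the empty
context settles every comparison. With binary rules, finding a barrier that
separates two claims can amount to finding a satisfying assignment.

The reduction lays a chain from \(x\) to \(q\), with one link for each clause
of a formula. Any literal of the clause opens its link, and any complementary
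pair of literals derives \(q\) at once. A barrier that omits \(x\) must open
every link, since otherwise it could absorb the part of the chain before an
unopened link. Its literals therefore satisfy the formula.

\subsection{Infinite rule systems}\label{sec:infinite}

The proof of Theorem~\ref{th:quotient} uses finiteness only to find a barrier
containing \(B\). All the definitions make sense without it.

\begin{theorem}[Infinite systems]\label{th:infinite}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Lemma~\ref{lem:barrier}, Theorem~\ref{th:quotient}, and
Corollary~\ref{cor:separation} hold for \(S\) and \(R\) of any cardinality,
provided that each rule has finitely many premises.
\item There is an instance with countable \(S\) and \(R\), and infinite
premise sets, in which \(E^*\) is not \(Q\)-exact and no permitted \(Q\)-exact
equivalence contains all the others.
\end{enumerate}
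\end{theorem}
\noindent\emph{Informally.} The number of claims is immaterial. A rule with
infinitely many premises, however, can react to infinitely many merges taken
together although each of them is harmless.

\section{Related Work}\label{sec:related}

\paragraph{Query preservation.}
The problem, the relation \(E^*\), and the statements of
Theorems~\ref{th:quotient} and~\ref{th:complexity} are due to Alglave and
Cousot~\cite{AlglaveCousot2026}. Theirs is the only earlier proof of
Theorem~\ref{th:quotient} that we know. Our arguments for the unary case and
for membership in coNP are also theirs, and are included to keep the paper
self-contained.

\paragraph{Maximal extensions.}
Lemma~\ref{lem:barrier} and its version for rules with finitely many premises
are the relative form of Lindenbaum's lemma; see
W\'ojcicki~\cite{Wojcicki1988}. B\'ilkov\'a et al.\ study extension lemmas for
infinitary logics~\cite{BCL2018}. In finite closure systems, \(q\)-barriers
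are the irreducible closed sets attached to \(q\)~\cite{DOV2025}, and Aceto et
al.\ enumerate them for Horn theories~\cite{Aceto2013}. Neither the sets nor
the lemma is new. Our step is to use a barrier as its own test context, so
that it passes to the quotient.

\paragraph{Completeness in abstract interpretation.}
Giacobazzi et al.\ characterise complete abstractions of continuous functions
through maximal elements of inverse images~\cite{GRS2000}. This is the closest
general idea: barriers are the maximal sets that \(C\) maps into
\(S\setminus\{q\}\). Ranzato and Tapparo relate completeness to strong
preservation and coarsest partitions~\cite{RT2007}, and Bonchi et al.\ study
completeness relative to one property~\cite{BGGP2018}. The proof here needs
none of that theory, because Equation~(\ref{eq:membership}) links the maximal
sets directly to \(\sim_Q\).

\paragraph{Hardness of relevance.}
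Adaricheva, Nourine, and Vilmin show that it is NP-complete to decide whether
one element lies in a minimal generator of another, even for acyclic rules
with two premises~\cite[Theorem~1 and the remark after Example~7]{ANV2024}.
For distinct \(x\) and \(q\), this is the question whether some \(q\)-barrier
omits \(x\)~\cite{MC1997,ANV2024}. The hardness in
Theorem~\ref{th:complexity} can therefore also be deduced from their result.
Our rules are their clause chain and conflict rules, moved from 1-in-3
satisfiability to ordinary satisfiability. They verify the construction by
characterising minimal generators; we use the maximality of a barrier. The
pattern of one layer per clause with excluded pairs goes back at least to
Gabow et al.~\cite{GMO1976}. Eiter and Gottlob treat related relevance
problems in abduction~\cite{EG1995}.

\section{Conclusion}

A maximal set that fails to derive a query is both a closed set and a context
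that tests its own membership. These two properties prove the coarsest
quotient theorem without tracking the execution of the merged rules. They also
shorten the hardness proof for a single merge, and they carry the quotient
theorem to infinite systems whose rules have finitely many premises.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:barrier} on maximal extension]
Since \(S\) is finite, we can take a largest \(M\supseteq B\) with
\(q\notin C(M)\); it is a \(q\)-barrier. Now let \(M\) be any \(q\)-barrier.
As \(q\notin C(M)=C(C(M))\), maximality gives \(M=C(M)\), so \(M\) is closed
and omits \(q\). If \(x\in M\), then \(q\notin C(M)=C(M\cup\{x\})\). If
\(x\notin M\), maximality gives \(q\in C(M\cup\{x\})\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quotient} on the coarsest quotient]
We first show that an arbitrary equivalence \(E\) is \(Q\)-exact if and only
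if \(E\subseteq{\sim_Q}\).

\emph{Necessity.} If \(xEy\), then
\(\alpha(H\cup\{x\})=\alpha(H\cup\{y\})\) for every \(H\). For an exact \(E\),
Equation~(\ref{eq:exact}) then gives \(x\sim_Qy\).

\emph{Sufficiency.} Let \(E\subseteq{\sim_Q}\), \(B\subseteq S\), and
\(q\in Q\). The set \(\{z\mid[z]\in C^\sharp(\alpha(B))\}\) contains \(B\),
and it is closed because the image of each rule is a quotient rule. So
\(q\in C(B)\) implies \([q]\in C^\sharp(\alpha(B))\).

If \(q\notin C(B)\), take a \(q\)-barrier \(M\supseteq B\). Whenever
\(x\sim_Qy\), Equation~(\ref{eq:membership}) and Equation~(\ref{eq:sim}) with
\(H=M\) give
\begin{equation}
 x\in M\iff q\notin C(M\cup\{x\})\iff q\notin C(M\cup\{y\})\iff y\in M.
 \label{eq:key}
\end{equation}
Thus \([z]\in\alpha(M)\) if and only if \(z\in M\). It follows that
\(\alpha(M)\) omits \([q]\) and is closed under the quotient rules: for a rule
\(P\to c\), the inclusion \(\alpha(P)\subseteq\alpha(M)\) gives
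\(P\subseteq M\), hence \(c\in M\). Since \(\alpha(M)\) contains
\(\alpha(B)\), we conclude that \([q]\notin C^\sharp(\alpha(B))\).

\emph{Negation.} Each of the three conditions in Equation~(\ref{eq:star})
defines an equivalence. Negating \(x\) and \(y\) preserves the first and swaps
the other two, so \(E^*\) is permitted. A permitted \(E\) lies in \(E_0\) and
contains \((\neg x,\neg y)\) along with \((x,y)\). It therefore lies in
\(\sim_Q\) if and only if it lies in \(E^*\). This is the stated equivalence,
and taking \(E=E^*\) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation} on separation by
barriers]
Equation~(\ref{eq:key}) holds for every \(q\)-barrier with \(q\in Q\) and
gives one direction. Conversely, suppose that no such barrier separates \(x\)
from \(y\). If \(q\in Q\) and \(q\notin C(H\cup\{x\})\), some \(q\)-barrier
contains \(H\cup\{x\}\). It also contains \(y\), so
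\(q\notin C(H\cup\{y\})\). By symmetry, \(x\sim_Qy\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complexity} on complexity]
A closure is computed in polynomial time by applying rules until no new claim
appears.

\emph{(a)} When no rule has more than one premise, the union of two closed
sets is closed. Hence \(C(H\cup\{x\})=C(H)\cup C(\{x\})\), and the condition
in Equation~(\ref{eq:sim}) holds for all \(H\) if and only if it holds for
\(H=\emptyset\). Equation~(\ref{eq:star}) becomes the stated test, which uses
only the \(|S|\) closures of singletons.

\emph{(b), membership.} A context \(H\) that distinguishes \(x\) from \(y\),
or \(\neg x\) from \(\neg y\), certifies that \(xE^*y\) fails. Two closures
check it.

\emph{Construction.} Let \(\varphi\) be a CNF formula with clauses
\(K_1,\ldots,K_m\), where \(m\geq1\). Let \(L\) contain both literals of each
variable, with their usual negation, and regard each clause as a subset of
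\(L\). Form \(S\) from \(L\), new claims \(g_0,\ldots,g_m,y\), and a new
negation for each new claim. Put \(x=g_0\) and \(q=g_m\). The chain rules and
conflict rules are, respectively,
\[
 \{g_{j-1},\ell\}\to g_j\quad(1\leq j\leq m,\ \ell\in K_j),
 \qquad\qquad
 \{\ell,\neg\ell\}\to q\quad(\ell\in L).
\]
Let \(Q=\{q,\neg q\}\), and let \(E_0\) have the nonsingleton classes
\(\{x,y\}\) and \(\{\neg x,\neg y\}\). This instance is built in polynomial
time. Each rule has two premises, and listing \(L\) before
\(g_0,\ldots,g_m\) shows that the system is acyclic.

The claims \(y,\neg x,\neg y,\neg q\) occur in no rule. Hence the only
\(\neg q\)-barrier is \(S\setminus\{\neg q\}\), which contains
\(x,y,\neg x,\neg y\), and every \(q\)-barrier contains \(y,\neg x,\neg y\).
By Corollary~\ref{cor:separation}, \(xE^*y\) fails if and only if some
\(q\)-barrier omits \(x\). It remains to show that this happens if and only if
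\(\varphi\) is satisfiable.

\emph{From an assignment to a barrier.} Let \(T\subseteq L\) be the true
literals of a satisfying assignment. No rule has all its premises in \(T\), so
\(q\notin C(T)\) and some \(q\)-barrier \(M\) contains \(T\). Since \(T\)
meets every clause, the chain rules give \(q\in C(T\cup\{x\})\). Therefore
\(x\notin M\).

\emph{From a barrier to an assignment.} Let \(M\) be a \(q\)-barrier that
omits \(x\). It is closed and omits \(q\), so it contains no complementary
pair from \(L\). Suppose that \(M\cap K_j=\emptyset\), and put
\[
 M'=M\cup\{g_0,\ldots,g_{j-1}\}.
\]
This set is closed. The chain rules of index less than \(j\) have their
conclusions in \(M'\). Those of index \(j\) lack their literal premise. No
other rule has a premise among \(g_0,\ldots,g_{j-1}\), so if its premises lie
in \(M'\), they lie in \(M\), and so does its conclusion. But \(M'\) contains
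\(M\cup\{x\}\) and omits \(q\), contrary to maximality. Thus \(M\cap L\) is a
consistent set of literals meeting every clause, and \(\varphi\) is
satisfiable.

We have reduced unsatisfiability to deciding \(xE^*y\), under all the stated
restrictions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infinite} on infinite systems]
\emph{(a)} Only the first sentence of the proof of Lemma~\ref{lem:barrier}
needs replacing. Let \(q\notin C(B)\), and let \(\mathcal F\) be the family of
closed supersets of \(B\) that omit \(q\). It contains \(C(B)\). It also
contains the union of each nonempty chain in \(\mathcal F\), because a finite
premise set contained in the union is contained in one member of the chain.
Zorn's lemma gives a maximal \(M\in\mathcal F\). If \(M\subseteq N\) and
\(q\notin C(N)\), then \(C(N)\in\mathcal F\), so \(N\subseteq C(N)=M\). Hence
\(M\) is a \(q\)-barrier containing \(B\).

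\emph{(b)} Let \(A=\{a_n\mid n\in\mathbb N\}\), and let \(S\) be the disjoint
union of \(A\), \(\neg A\), \(\{q\}\), and \(\{\neg q\}\). These four sets are
the classes of \(E_0\). Take \(Q=\{q,\neg q\}\) and the rules
\[
 \{a_n\mid n\geq k\}\to q\qquad(k\in\mathbb N).
\]
Then \(C(H)=H\cup\{q\}\) if \(A\setminus H\) is finite, and \(C(H)=H\)
otherwise. Adding one member of \(A\cup\neg A\) to \(H\) never changes
\(Q\cap C(H)\), so \(E^*=E_0\). In this quotient every rule becomes
\(\{[a_0]\}\to[q]\), whereas \(q\notin C(\{a_0\})\). Thus \(E^*\) is not
\(Q\)-exact.

For \(i\geq1\), let \(F_i\) be the permitted equivalence whose nonsingleton
classes are \(\{a_0,a_i\}\) and \(\{\neg a_0,\neg a_i\}\). The union of the
\(F_i\)-classes meeting \(B\) exceeds \(B\) by at most two claims. Hence some
quotient rule has all its premises in \(\alpha(B)\) if and only if
\(A\setminus B\) is finite. The classes of \(q\) and \(\neg q\) are singletons
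and occur in no premise, so \(F_i\) is \(Q\)-exact. The only permitted
equivalence containing every \(F_i\) is \(E_0\), which is not \(Q\)-exact.
\end{proof}

\end{document}
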